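\documentclass{siamltex1213}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wh}{\widehat}
\newcommand{\bF}{\mathbf{F}}

\title{The stability of doubling algorithms for nonnegative palindromic matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Palindromic eigenvalue problems of even degree can be solved by passing to a palindromic quadratic and applying the doubling algorithm (cyclic reduction). Whether this algorithm is backward stable has been an open question. We show that it is not, even for quadratics whose symbol is positive definite on the unit circle. In binary floating point arithmetic with unit roundoff $u=2^{-t}$ and $t$ large, there is a real $8\times 8$ example with an eigenvalue of condition number $O(t^2)$ that is computed with relative error of order $\sqrt u$ and backward error of order at least $\sqrt u/t^2$. We then determine what doubling does achieve for positive definite symbols that are not numerically singular. It terminates, it solves the associated matrix equation in a forward stable way, and its eigenpairs have backward error $u\sqrt\kappa$ at worst, up to factors polynomial in the size and in $t$, where $\kappa$ is the condition number of the symbol. The exponent of $\kappa$ is sharp. Finally, we give a refined doubling algorithm that is backward stable in working precision for every $n\times n$ palindromic matrix polynomial of degree $2m$ with Hermitian positive semidefinite symbol. No assumption on conditioning is needed, and eigenvalues on the unit circle are allowed. With $N=mn$, the algorithm takes $O(N^3t^2)$ operations and has a structured backward error $O(N^5tu)$.
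\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}\label{sec:intro}

Palindromic eigenvalue problems arise in the study of periodic structures, in discrete-time control and in signal processing. This paper is concerned with the effect of rounding errors on the doubling algorithm, one of the main structure-preserving methods for solving them.

We write an $n\times n$ matrix polynomial of grade $2m$ as
\begin{equation}\label{eq:poly}
P(\lambda)=\lambda^m\varphi(\lambda), \qquad \varphi(z)=\sum_{j=-m}^m\Phi_jz^j, \qquad \Phi_j\in\mathbb{C}^{n\times n},
\end{equation}
and call $\varphi$ its \emph{symbol}. The polynomial is \emph{palindromic} if $\Phi_{-j}=\Phi_j^\star$ for all $j$, where $\star$ is either the transpose or the conjugate transpose. Its eigenvalues then come in pairs $(\lambda,1/\lambda^\star)$ \cite{GoodVibrations}. We say that $P(\lambda)$ is \emph{nonnegative} (\emph{positive}) if $\varphi(z)$ is Hermitian positive semidefinite (definite) for $|z|=1$. Such polynomials are palindromic.

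A palindromic polynomial of even degree need not have a palindromic linearization. Huang, Lin and Su \cite{HLS} proposed to transform it into a palindromic quadratic instead; see also \cite{DHP}. For a quadratic
\begin{equation}\label{eq:quadratic}
P(\lambda)=\lambda^2A+\lambda Q+B,
\end{equation}
the \emph{doubling algorithm} \cite{CHLW,GuoLin,LinXu,Meini} computes a solution of
\begin{equation}\label{eq:nme}
X+BX^{-1}A=Q .
\end{equation}
Then $P(\lambda)=(\lambda X+B)X^{-1}(X+\lambda A)$. Half of the eigenvalues are those of the pencil $X+\lambda A$, and the pairing gives the other half.

P\'erez \cite{Perez} showed that, under suitable scaling conditions, block Kronecker companion $\ell$-ifications of any degree $\ell$ are about as well conditioned as the original polynomial. A comparison of this kind guarantees accurate eigenvalues if the low-degree problem is solved by a backward stable method. For $\ell=1$ the QZ algorithm is such a method. For $\ell=2$ he relies on doubling, and notes that its backward stability is observed in practice but has not been proved. Our aim is to settle this point.

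The convergence of doubling in exact arithmetic is well understood \cite{BiniMeini,HLL}. Rounding error analyses are available for cyclic reduction as a solver of finite linear systems \cite{AmodioMazzia,YalamovPavlov}, for equations with the sign structure of a Markov chain \cite{NguyenPoloni,Ye}, and, with bounds that deteriorate near ill-posed problems, for inverse-free squaring \cite{BDG}. Numerical difficulties with ill-conditioned inversions are discussed in \cite{MehrmannPoloni}. To our knowledge, none of these works decides the stability of doubling for positive polynomials, the case in which it cannot break down in exact arithmetic and there is no element growth.

To state our results, set
\[
\|\varphi\|:=\max_{|z|=1}\|\varphi(z)\|_2, \qquad \alpha:=\min_{|z|=1}\lambda_{\min}(\re\varphi(z)), \qquad \kappa:=\|\varphi\|/\alpha,
\]
where $\re M=(M+M^*)/2$, $\im M=(M-M^*)/(2\mathrm{i})$, and $\kappa$ is used only when $\alpha>0$. The normwise \emph{backward error of an eigenpair} of \eqref{eq:quadratic} is \cite{Tisseur}
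\[
\eta(\lambda,x)=\frac{\|P(\lambda)x\|_2}{(1+|\lambda|+|\lambda|^2)\,\|\varphi\|\,\|x\|_2},
\]
and that of an eigenvalue is $\eta(\lambda)=\min_{x\neq0}\eta(\lambda,x)$. A simple, finite, nonzero eigenvalue with right and left eigenvectors $x$ and $y$ has the coefficientwise condition number
\[
\mathrm{cond}(\lambda)=\frac{(|\lambda|^2\|A\|_2+|\lambda|\,\|Q\|_2+\|B\|_2)\,\|x\|_2\|y\|_2}{|\lambda|\,|y^*P'(\lambda)x|}.
\]
The \emph{backward error $\eta(\wh X)$ of an approximate solution} of \eqref{eq:nme} is the infimum of the numbers $\epsilon$ such that \eqref{eq:nme} can be made to hold by changing each of $A$, $B$, $Q$ and $\wh X$ by at most $\epsilon\|\varphi\|$ in norm. This definition is lenient, since it ignores structure and allows $\wh X$ to move.

Let $u=2^{-t}$ be the unit roundoff. We prove the following.
\begin{itemize}
\item[(i)] \emph{Doubling is not backward stable} (Theorem~\ref{thm:unstable}). For all large $t$ there are real positive quadratics, of size $8$ and of any fixed size $n\geq5$ respectively, for which
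\[
\eta(\wh\lambda)\geq c\,t^{-2}\sqrt u \qquad\mbox{and}\qquad \eta(\wh X)\geq c_n\,t^{-7}u^{2/(n-2)} .
\]
In the first, an eigenvalue of condition number $O(t^2)$ loses half of its digits. These statements concern actual rounding to nearest.

\item[(ii)] \emph{Doubling is forward stable for $X$} (Theorems~\ref{thm:forward} and~\ref{thm:eigenpairs}). Let \eqref{eq:quadratic} be positive, with $n^4tu\kappa$ below an absolute constant. The algorithm terminates, and
\[
X(-\delta)\preceq\wh X\preceq X(\delta), \qquad \delta=c\,n^2tu\|\varphi\|,
\]
where $X(s)$ is the exact solution for $Q+sI$. The eigenpairs of $\wh X+\lambda A$ have backward error at most $c\,n^3tu\sqrt\kappa$. The example in (i) shows that the exponent of $\kappa$ cannot be lowered.

\item[(iii)] \emph{A refined doubling algorithm is backward stable} (Theorem~\ref{thm:main}). For every nonnegative polynomial \eqref{eq:poly}, it computes in working precision a matrix polynomial $H$ of grade $m$, nonsingular in the closed unit disc, with
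\[
\|\varphi-H^*H\|\leq c\,N^5tu\,\|\varphi\|, \qquad N=mn .
\]
The only requirement is that $N^5tu$ be below an absolute constant.
\end{itemize}

Result (iii) gives all the eigenvalues of $P(\lambda)$, exactly paired, as the spectrum of one nearby nonnegative polynomial. It is also a backward stable algorithm for matrix spectral factorization. We know of no earlier algorithm for that problem with a guarantee in working precision that is independent of the conditioning. Bounds on its bit complexity, with precision growing with the size, are given in \cite{DKRS}.

Part of (ii) holds in a wider class. A matrix $M$ is \emph{$\tau$-sectorial} if $\re M\succeq0$ and $-\tau\re M\preceq\im M\preceq\tau\re M$. The polynomial $P(\lambda)$ is $\tau$-sectorial if $\varphi(z)$ is so for $|z|=1$. Nonnegative means $0$-sectorial. A periodic structure with proportional damping, such as the rail in the fast train problem \cite{CHLW,GuoLin}, has the symbol $\varphi_K-\nu^2\varphi_M+\mathrm{i}\nu(a_1\varphi_M+a_2\varphi_K)$ with $\varphi_K,\varphi_M\succeq0$ and $\nu,a_1,a_2>0$. After multiplication by $-\mathrm{i}$ it is $\tau$-sectorial with $\tau=\max\{\nu/a_1,1/(\nu a_2)\}$. For sectorial quadratics we obtain a backward stable solution of \eqref{eq:nme} only with about twice the working precision (Remark~\ref{rem:double}). We prove no positive result for palindromic polynomials that are not sectorial.

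Section~\ref{sec:doubling} describes the algorithms. In Section~\ref{sec:toeplitz} we express their rounding errors as a perturbation of an infinite block Toeplitz matrix. Section~\ref{sec:accuracy} derives from this the accuracy of the computed eigenpairs and spectral factors. The backward stable algorithm is in Section~\ref{sec:stable}, and the counterexamples are in Section~\ref{sec:examples}.

The letters $c$ and $c_0$ denote positive constants whose values may change between occurrences. They are absolute unless a dependence is stated. Infinite matrices act on $\ell^2$, and their block rows and columns are numbered from $0$. For a block matrix $E$ we use the norm
\[
\tn{E}:=\max\Big\{\sup_i\sum_j\|E_{ij}\|_2,\ \sup_j\sum_i\|E_{ij}\|_2\Big\},
\]
which is submultiplicative and dominates $\|E\|_2$. For $H(z)=\sum_jH_jz^j$ we write $H^*(z)=\sum_jH_j^*z^{-j}$ and $\|H\|_W:=\sum_j\|H_j\|_F$. This norm is also submultiplicative. Hats mark computed quantities. Outside Section~\ref{sec:examples} we assume only the standard model of real or complex floating point arithmetic \cite[Chapters 2 and 3]{Higham}. Overflow and underflow are excluded throughout.

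The following lemma controls element growth. Bounds of this type go back to Golub and Van Loan \cite{GVL}.

\begin{lemma}\label{lemma:sector}
Let $M$ be a bounded, finite or infinite, $\tau$-sectorial matrix with $\re M\succeq\alpha I$, where $\alpha>0$.
\begin{itemize}
\item[\rm(a)] Every Schur complement $S$ of $M$ is $\tau$-sectorial, and satisfies $\re S\succeq\alpha I$ and $\|S\|_2\leq(1+\tau)^2\|M\|_2$.
\item[\rm(b)] If $\|E\|_2\leq\alpha/2$, then $M+E$ is $(2\tau+1)$-sectorial and $\re(M+E)\succeq\frac\alpha2I$.
\end{itemize}
\end{lemma}
\begin{proof}
Every principal submatrix of $M$ is boundedly invertible. Given a vector $x$ on the retained indices, let $\widetilde x$ be its \emph{extension}, the vector that agrees with $x$ there and satisfies $M\widetilde x=(Sx,0)$. Then $x^*Sx=\widetilde x^*M\widetilde x$, which gives the first two claims of (a). Put $\|v\|_M^2=\re v^*Mv$. Sectoriality implies $|w^*Mv|\leq(1+\tau)\|w\|_M\|v\|_M$. Since $\|\widetilde x\|_M^2=\re\,(x,0)^*M\widetilde x$, we get $\|\widetilde x\|_M\leq(1+\tau)\|(x,0)\|_M$. The norm bound follows from $y^*Sx=(y,0)^*M\widetilde x$. Part (b) follows from $|v^*Ev|\leq\frac12\|v\|_M^2$.
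\end{proof}

\section{Doubling algorithms}\label{sec:doubling}

We recall the interpretation of doubling as Gaussian elimination \cite{BiniMeini}, and fix the implementation to be analyzed.

\subsection{Doubling for quadratic matrix polynomials}

Let \eqref{eq:quadratic} be $\tau$-sectorial with $\alpha>0$, and let
\begin{equation}\label{eq:T}
T=\begin{bmatrix}Q&B&&\\A&Q&B&\\&A&Q&\ddots\\&&\ddots&\ddots\end{bmatrix}.
\end{equation}
By Parseval's identity, $T$ is $\tau$-sectorial, $\re T\succeq\alpha I$ and $\|T\|_2\leq\|\varphi\|$. Let $X$ be the Schur complement of $T$ on block $0$. Deleting block row and column $0$ leaves $T$ unchanged, and $(T^{-1})_{00}=X^{-1}$. Hence $X$ solves \eqref{eq:nme}, and the extension of a vector $x$ is $(G^jx)_{j\geq0}$, where
\[
G:=-X^{-1}A .
\]
Since extensions lie in $\ell^2$, the spectral radius of $G$ is less than $1$. Thus $X$ is the \emph{stabilizing solution} of \eqref{eq:nme}.

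Eliminating the odd-numbered blocks of $T$ produces a matrix of the same form, except for its leading block. Doubling repeats this operation.

\begin{algo}[Doubling]\label{alg:doubling}\rm
Set $A_0=A$, $B_0=B$ and $Q_0=X_0=Q$. For $k=0,1,\ldots$, apply $n$ steps of Gaussian elimination without pivoting to
\[
\mathcal M_k=\begin{bmatrix}Q_k&A_k&B_k\\B_k&0&0\\A_k&0&0\end{bmatrix},
\quad\mbox{which gives}\quad
\begin{bmatrix}S_k&B_{k+1}\\A_{k+1}&S_k'\end{bmatrix}
=-\begin{bmatrix}B_k\\A_k\end{bmatrix}Q_k^{-1}\begin{bmatrix}A_k&B_k\end{bmatrix},
\]
and set $X_{k+1}=X_k+S_k$ and $Q_{k+1}=Q_k+S_k+S_k'$. Return $X_k$ as soon as $\|A_k\|_F+\|B_k\|_F\leq u^2\|Q\|_F$.
\end{algo}

For a palindromic polynomial, $\mathcal M_k=\mathcal M_k^\star$. We then compute one triangle and obtain the other by symmetry, keeping Hermitian diagonals real. The strict stopping tolerance ensures that truncation plays no part in our counterexamples.

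The elimination with pivot $m_{pp}$ replaces $m_{ij}$ by $m_{ij}-(m_{ip}/m_{pp})m_{pj}$. Whether or not symmetry is exploited, the computed value is
\begin{equation}\label{eq:model}
m_{ij}(1+\delta_1)-\frac{m_{ip}m_{pj}}{m_{pp}}(1+\delta_2), \qquad |\delta_1|,|\delta_2|\leq cu .
\end{equation}
By a \emph{run} of the algorithm we mean the sequence obtained from any choice of these errors and of relative errors at most $cu$ in the additions. Runs are preserved when the data are multiplied by a positive number. So we may assume $\|\varphi\|=1$ in the proofs of upper bounds.

\subsection{Doubling for positive matrix polynomials of any even degree}

Let \eqref{eq:poly} be positive. By the matrix Fej\'er--Riesz theorem \cite{Rosenblum}, $\varphi=F^*F$ for a matrix polynomial $F(z)=\sum_{j=0}^mF_jz^j$ that is nonsingular for $|z|\leq1$. We take $F_0$ lower triangular with positive diagonal, and call $F$ the \emph{spectral factor} of $\varphi$. By Liouville's theorem, it is the only absolutely convergent power series with these properties. The Toeplitz matrices $T=[\Phi_{i-j}]$ and $\bF=[F_{i-j}]$ satisfy $T=\bF^*\bF$. For $m=1$ this gives
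\begin{equation}\label{eq:XF}
X=F_0^*F_0, \qquad A=F_0^*F_1, \qquad F(z)=F_0(I-zG).
\end{equation}

For general $m$ we partition $T$ into blocks of size $N=mn$, as is customary \cite{BFGM}. It then has the form \eqref{eq:T}, with $Q=[\Phi_{i-j}]_{i,j=0}^{m-1}$, $A=[\Phi_{m+i-j}]_{i,j=0}^{m-1}$ and $B=A^*$. The resulting quadratic is positive. It has the same $\|\varphi\|$ and $\alpha$, since these are the extreme points of the spectrum of $T$. Its spectral factor is $\mathcal F_0+z\mathcal F_1$, where $\mathcal F_0$ and $\mathcal F_1$ are the diagonal and subdiagonal $N\times N$ blocks of $\bF$. The first $n$ rows of $[\mathcal F_1\ \mathcal F_0]$ are $[F_m\ \cdots\ F_0\ 0\ \cdots\ 0]$.

\begin{algo}[Spectral factor by doubling]\label{alg:factor}\rm
Apply Algorithm~\ref{alg:doubling} to the $N\times N$ quadratic above. Factor the output as $X=\mathcal F_0^*\mathcal F_0$, with $\mathcal F_0$ lower triangular, by Cholesky's method in reverse order. Solve $\mathcal F_0^*\mathcal F_1=A$ by substitution. Read $F_m,\ldots,F_0$ from the first $n$ rows of $[\mathcal F_1\ \mathcal F_0]$.
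\end{algo}

We denote the computed output of Algorithm~\ref{alg:factor} by $\mathcal D(\varphi)$.

\section{Rounding errors as perturbations of a block Toeplitz matrix}\label{sec:toeplitz}

In this section we show that doubling computes the exact Schur complement of a matrix close to $T$. The perturbed matrix is in general not Toeplitz, and this is the source of the instability. Constants in this section may depend on $\tau$.

Let $\wh T_k$ be the matrix \eqref{eq:T} built from $\wh A_k$, $\wh Q_k$ and $\wh B_k$, with its leading block replaced by $\wh X_k$.

\begin{lemma}\label{lemma:steps}
Let \eqref{eq:quadratic} be $\tau$-sectorial with $n^2tu\kappa\leq c_0$, and disregard the stopping test. In every run, the first $t$ steps of Algorithm~{\rm\ref{alg:doubling}} meet no zero pivot. For $k\leq t$, the matrix $\wh T_k$ is the Schur complement, on the block indices divisible by $2^k$, of a matrix $T+E_k$ with
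\[
\tn{E_k}\leq c\,n^2ku\|\varphi\| .
\]
Moreover, $\|\wh T_k\|_2\leq c\|\varphi\|$. If $P(\lambda)$ is positive and symmetry is exploited, then $E_k$ is Hermitian.
\end{lemma}
\begin{proof}
Let $\|\varphi\|=1$. The constants below do not depend on $c_0$. We choose $c_0$ last, so that every perturbation that occurs has norm at most $\alpha/4$.

Suppose that $E_k$ has been constructed, starting from $E_0=0$. By Lemma~\ref{lemma:sector}, $\wh T_k$ is $(2\tau+1)$-sectorial, $\re\wh T_k\succeq\frac\alpha2I$ and $\|\wh T_k\|_2\leq c$. The same holds for $\wh{\mathcal M}_k+J$, where $J=0\oplus\wh Q_k\oplus\wh Q_k$, because this is a permuted principal submatrix of $\wh T_k$.

We claim that after $p\leq n$ pivots the computed trailing matrix is the exact Schur complement of $\wh{\mathcal M}_k+\Delta$, with $|\Delta_{ij}|\leq cpu$. Suppose this holds for some $p<n$. Then $\|\Delta\|_2\leq cn^2u\leq\alpha/4$. By Lemma~\ref{lemma:sector}, the Schur complements of $\wh{\mathcal M}_k+\Delta+J$ after $p$ and after $p+1$ pivots have positive definite real parts and norms at most $c$. The term $J$ does not affect the first $n$ pivots or their rows and columns. So the next pivot is nonzero, and both terms in \eqref{eq:model} are at most $c$ in modulus. The new errors are therefore at most $cu$. They occur in entries not yet eliminated, so they can be added to $\Delta$. This proves the claim.

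For each odd block index $i$ of $\wh T_k$, add a copy of the final $\Delta$ in the block rows and columns $(i,i-1,i+1)$. On the even diagonal blocks, add the errors of the sums that form $\wh X_{k+1}$ and $\wh Q_{k+1}$, whose entries are at most $cu$. Exact elimination of the odd blocks now yields $\wh T_{k+1}$. The perturbation has a bounded number of nonzero blocks in each block row and column, each of norm at most $cn^2u$. It involves only indices retained in $\wh T_k$, so it can be added to $E_k$. The construction preserves Hermitian symmetry.
\end{proof}

Lemma~\ref{lemma:steps} does not by itself show that $\wh A_k$ and $\wh B_k$ become small, since $E_k$ couples distant blocks. We obtain this by transferring the rounding errors of one problem to a nearby one.

\begin{theorem}\label{thm:toeplitz}
Let \eqref{eq:quadratic} be $\tau$-sectorial with $n^2tu\kappa\leq c_0$. Then Algorithm~{\rm\ref{alg:doubling}} stops after at most $\log_2(\kappa t)+c\leq t$ steps. Its output $\wh X$ is the Schur complement on block $0$ of a matrix $T+E$ with
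\begin{equation}\label{eq:delta}
\tn{E}\leq\delta:=c\,n^2tu\|\varphi\|\leq\alpha/2 .
\end{equation}
If $P(\lambda)$ is positive, then $E$ is Hermitian.
\end{theorem}
\begin{proof}
Let $\|\varphi\|=1$, so that $\|A\|_2,\|B\|_2\leq1$. Put $r=1+\alpha/8$ and $r_k=r^{2^k}$. Replacing $\wh A_k$ and $\wh B_k$ by $r_k\wh A_k$ and $r_k^{-1}\wh B_k$ changes $\wh{\mathcal M}_k$ by a similarity with $I\oplus r_kI\oplus r_k^{-1}I$. Formula \eqref{eq:model} is invariant under diagonal similarity. Hence
\[
r_k\wh A_k,\qquad \wh Q_k,\qquad r_k^{-1}\wh B_k,\qquad \wh X_k
\]
is a run for the symbol $\varphi(rz)$, with the same relative errors. This symbol is within $\alpha/4$ of $\varphi$ on the unit circle. By Lemma~\ref{lemma:sector}(b) it satisfies the hypothesis of Lemma~\ref{lemma:steps}, after decreasing $c_0$. Therefore $\|r_k\wh A_k\|_2\leq c$. The same argument with $1/r$ in place of $r$ bounds $\wh B_k$, so
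\[
\|\wh A_k\|_2,\ \|\wh B_k\|_2\leq c\,(1+\alpha/8)^{-2^k}, \qquad k\leq t .
\]
From $\re\varphi(z)+\re\varphi(-z)=2\re Q$ we get $\|\varphi\|\leq2(1+\tau)\|Q\|_2$. Since $n\leq1/u$, the stopping test is met once $2^k\geq c\kappa t$. For small $c_0$ this happens with $k\leq t$.

At the final step, removing the off-diagonal blocks of $\wh T_k$ is one more perturbation, of norm at most $cu$. It leaves a block diagonal matrix with leading block $\wh X$.
\end{proof}

For a positive polynomial and $s>-\alpha$, let $X(s)$ be the stabilizing solution of \eqref{eq:nme} with $Q+sI$ in place of $Q$.

\begin{theorem}[Forward stability]\label{thm:forward}
Under the hypotheses of Theorem~{\rm\ref{thm:toeplitz}}, the following statements hold.
\begin{itemize}
\item[\rm(a)] $\|\wh X-X\|_2\leq c\,n^2tu\kappa\|\varphi\|$. In particular, $\eta(\wh X)\leq c\,n^2tu\kappa$.
\item[\rm(b)] If $P(\lambda)$ is positive, then $X(-\delta)\preceq\wh X\preceq X(\delta)$. So $\|\wh X-X\|_2$ is no larger than the change in $X$ caused by one of the two perturbations $Q\pm\delta I$.
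\end{itemize}
\end{theorem}
\begin{proof}
Let $\widetilde x$ be the extension of $x$ for $T+E$, and $\widetilde y$ the extension of $y$ for $T^*$. Then $y^*(\wh X-X)x=\widetilde y^*E\widetilde x$. Moreover, $\frac\alpha2\|\widetilde x\|_2^2\leq\re x^*\wh Xx\leq c\|\varphi\|\,\|x\|_2^2$, and similarly for $\widetilde y$. This proves (a). For a positive definite matrix $M$, the Schur complement $S$ on block $0$ is given by $x^*Sx=\min\{v^*Mv:v_0=x\}$. So (b) follows from $T-\delta I\preceq T+E\preceq T+\delta I$.
\end{proof}

\begin{remark}\label{rem:double}\rm
Let \eqref{eq:quadratic} be any nonzero $\tau$-sectorial quadratic, possibly with $\alpha=0$, and let $n^2tu\leq c_0$. Add $n\sqrt{tu}\,\|\varphi\|I$ to $Q$ before running the algorithm. Part (a), applied to the shifted problem, gives $\eta(\wh X)\leq c\,n\sqrt{tu}$ for the original one. Thus shifted doubling in about twice the working precision is backward stable for \eqref{eq:nme} on the whole sectorial class, with constants depending on $\tau$.
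\end{remark}

\section{The accuracy of computed eigenpairs and spectral factors}\label{sec:accuracy}

In this section $P(\lambda)$ is positive, with spectral factor $F$. We write
\[
f(z):=F(z)^{-1}=\sum_{j\geq0}f_jz^j, \qquad \omega:=\|f\|_W .
\]
On the unit circle, $\|f(z)\|_2\leq\alpha^{-1/2}$. The first lemma shows that summing the coefficients costs only a factor of the dimension, however slowly they decay. This is an inequality of Boyd and Doyle \cite{BoydDoyle}, and we include the short proof.

\begin{lemma}\label{lemma:hankel}
$\omega\leq2N\alpha^{-1/2}$, where $N=mn$.
\end{lemma}
\begin{proof}
The block Hankel matrix $[f_{i+j}]_{i,j\geq0}$ has norm at most $\alpha^{-1/2}$. Since $Ff=I$, each of its block rows after the first $m$ is a combination of the preceding $m$. So its rank is at most $N$, and its trace norm is at most $N\alpha^{-1/2}$. The trace norm dominates the sum of the trace norms of the diagonal blocks. Hence $\sum_j\|f_{2j}\|_F\leq N\alpha^{-1/2}$. Deleting the first block row gives the same bound for the odd coefficients.
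\end{proof}

The next lemma is the classical factorization of a function near the identity.

\begin{lemma}\label{lemma:near}
Let $V=V^*$ be a Laurent series with $\|V\|_W\leq1/8$. There is a power series $Y$ such that $(I+Y)^*(I+Y)=I+V$, $\|Y\|_W\leq2\|V\|_W$, and $I+Y_0$ is lower triangular with positive diagonal. If $V$ is constant, so is $Y$.
\end{lemma}
\begin{proof}
Let $\Pi V$ consist of the positive powers of $V$, the strictly lower triangle of $V_0$, and half of the diagonal of $V_0$. Then $\Pi V+(\Pi V)^*=V$ and $\|\Pi V\|_W\leq\|V\|_W$. The map $Y\mapsto\Pi(V-Y^*Y)$ is a contraction of the ball $\|Y\|_W\leq2\|V\|_W$. Its fixed point has the required properties.
\end{proof}

For $m=1$, \eqref{eq:XF} gives $f_j=G^jF_0^{-1}$. The following proposition describes the error in $X$ in terms of the powers of $G$. It underlies both our upper bounds and our counterexamples.

\begin{proposition}\label{prop:series}
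Let $m=1$, let $\tn{E}\leq\delta$, and assume $\theta:=\omega^2\delta\leq1/4$. Let $\wh X$ be the Schur complement of $T+E$ on block $0$. Then
\begin{equation}\label{eq:Z}
Z:=F_0^{-*}(\wh X-X)=\sum_{j\geq0}C_jG^j,
\end{equation}
where
\begin{equation}\label{eq:C}
\sum_j\|C_j\|_2\leq2\omega\delta \qquad\mbox{and}\qquad \sum_j\Big\|C_j-\sum_if_i^*E_{ij}\Big\|_2\leq2\theta\omega\delta .
\end{equation}
Moreover, $\wh X+zA=F_0^*(F(z)+Z)$ and $\|Zf\|_W\leq2\theta$.
\end{proposition}
\begin{proof}
We have $T+E=\bF^*(I+K)\bF$, where $K=\bF^{-*}E\bF^{-1}$ and $\tn{K}\leq\theta$. Partition $K$ into block $0$ and the remaining blocks, denoted by $+$. The Schur complement of $I+K$ on block $0$ is
\[
I+\Gamma\begin{bmatrix}K_{00}\\K_{+0}\end{bmatrix}, \qquad \Gamma=\begin{bmatrix}I&-K_{0+}(I+K_{++})^{-1}\end{bmatrix}.
\]
The norms of the blocks of $\Gamma$ after the first sum to at most $\theta/(1-\theta)\leq2\theta$. Since $\bF$ is block lower triangular, this Schur complement equals $F_0^{-*}\wh XF_0^{-1}$. Block column $0$ of $\bF^{-1}$, multiplied by $F_0$, is $(G^j)_{j\geq0}$. So \eqref{eq:Z} holds with $[C_0\ C_1\ \cdots]=\Gamma\bF^{-*}E$. Block row $0$ of $\bF^{-*}$ is $[f_0^*\ f_1^*\ \cdots]$, which gives \eqref{eq:C}. The formula for the pencil follows from \eqref{eq:XF}. Finally, $G^jf(z)=\sum_if_{i+j}z^i$, so $\|G^jf\|_W\leq\omega$ for every $j$.
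\end{proof}

\begin{theorem}\label{thm:eigenpairs}
Let \eqref{eq:quadratic} be positive with $n^4tu\kappa\leq c_0$, and let $\wh X$ be computed by Algorithm~{\rm\ref{alg:doubling}}. Then $\wh X+\lambda A$ is nonsingular for $|\lambda|\leq1$, and each of its finite right eigenpairs satisfies
\[
\eta(\lambda,x)\leq c\,n^3tu\sqrt\kappa\leq c\,n\sqrt{tu}.
\]
\end{theorem}
\begin{proof}
Let $\|\varphi\|=1$. By Theorem~\ref{thm:toeplitz} and Lemma~\ref{lemma:hankel}, Proposition~\ref{prop:series} applies with $\theta\leq cn^4tu\kappa\leq1/4$. The first claim follows from $F+Z=(I+Zf)F$.

Let $(\wh X+\lambda A)x=0$, so that $|\lambda|>1$, and put $e=F(\lambda)x=-Zx$. From $F(\lambda)=F_0(I-\lambda G)$ we obtain $G^{j+1}x=\lambda^{-1}(G^jx-f_je)$. Hence $\|G^jx\|_2\leq\|x\|_2+\omega\|e\|_2$ for all $j$. Inserting this in \eqref{eq:Z} gives
\[
\|e\|_2\leq2\omega\delta\|x\|_2+2\theta\|e\|_2, \qquad\mbox{so}\qquad \|e\|_2\leq4\omega\delta\|x\|_2 .
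\]
To conclude, note that $P(\lambda)x=(\lambda F_0^*+F_1^*)e$ and $\|F_0\|_2,\|F_1\|_2\leq1$.
\end{proof}

Since $P(\lambda)^*=\overline\lambda^{\,2}P(1/\overline\lambda)$, the same bound holds for the paired left eigenpairs.

Next we show that the computed spectral factor has a small relative error throughout the unit disc. It is essential for Section~\ref{sec:stable} that both the hypothesis and the bound are linear in $\kappa$.

\begin{theorem}\label{thm:relative}
Let \eqref{eq:poly} be positive with $N^5tu\kappa\leq c_0$. Then Algorithm~{\rm\ref{alg:factor}} runs to completion, and
\[
\mathcal D(\varphi)=(I+\Theta)F, \qquad \|\Theta\|_W\leq c\,N^5tu\kappa,
\]
for some power series $\Theta$.
\end{theorem}
\begin{proof}
Let $\|\varphi\|=1$, so that $\omega\geq1$, and suppose first that $m=1$. By Theorem~\ref{thm:toeplitz}, $\frac\alpha2I\preceq\wh X\preceq2I$. The standard analyses of Cholesky's method and of substitution \cite[Theorems 8.5, 10.3 and 10.7]{Higham} show that the factorization succeeds, and that
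\[
\wh F_0^*\wh F_0=\wh X+\Delta X, \qquad \wh F_0^*\wh F_1=A+\Delta A,
\]
with $\|\Delta X\|_2\leq cn^2u$ and $\|\Delta A\|_2\leq cn^2u\|\wh F_1\|_2$. Add $\Delta X$ to the block $E_{00}$ and apply Proposition~\ref{prop:series}, with $\delta=cn^2tu$ and $\theta\leq cn^4tu\kappa$.

The matrix $V=\wh F_0F_0^{-1}$ is lower triangular with positive diagonal, and $V^*V=I+Zf_0$. By Lemma~\ref{lemma:near}, $\|V-I\|_F\leq4\theta$. Furthermore,
\begin{equation}\label{eq:Fhat}
\wh F_0+z\wh F_1=V^{-*}\big(F(z)+Z+zF_0^{-*}\Delta A\big).
\end{equation}
Comparing the coefficients of $z$ gives $\|\wh F_1\|_2\leq2+c\,\omega n^2u\|\wh F_1\|_2$. So $\|\wh F_1\|_2\leq4$ and $\|\Delta A\|_2\leq cn^2u$. Multiplying \eqref{eq:Fhat} by $f$ on the right, we obtain $I+\Theta$ with $\|\Theta\|_W\leq c\theta\leq cn^4tu\kappa$. Note that $\Theta_0=V-I$ is lower triangular.

For general $m$, this gives $\wh{\mathcal F}=(I+\Xi)\mathcal F$ for the $N\times N$ quadratic, with $\|\Xi\|_W\leq cN^4tu\kappa$. Read this as an identity between doubly infinite lower triangular block Toeplitz matrices, and partition them into $n\times n$ blocks. Let $\Theta_i$ be the block of $\Xi$ in position $(0,-i)$. Block row $0$ of the identity states that $\wh F_j=F_j+\sum_{i\geq0}\Theta_iF_{j-i}$ for all $j$. Finally, $\sum_i\|\Theta_i\|_F\leq\sqrt m\,\|\Xi\|_W$.
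\end{proof}

\section{A backward stable doubling algorithm}\label{sec:stable}

A shift of $\varphi$ by a modest multiple of $u\|\varphi\|$ is harmless as a backward error. It makes $u\kappa$ small, but leaves $u\kappa^2$ possibly huge. We therefore need a refinement procedure that converges under a condition linear in $\kappa$.

The procedure below is a simplified form of Wilson's Newton iteration \cite{Wilson}, with two special features. First, each correction is the difference of two outputs of doubling, one of them for a symbol perturbed by the magnified residual. Second, the residual is updated and never recomputed. Recomputing it would introduce at every step a new error of order $u$, whose correction need not be small. The idea of letting an updated residual tend to zero, and bounding its distance from the true one, is familiar from iterative linear solvers \cite{Greenbaum}.

\begin{algo}[Refined doubling]\label{alg:refined}\rm
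Let $q\geq2$ be a power of two and $J=\lceil t/\log_2q\rceil$. Set $H^{(0)}=\mathcal D(\varphi)$ and $R^{(0)}=\varphi-H^{(0)*}H^{(0)}$. For $j=0,\ldots,J-1$, compute
\begin{align*}
D^{(j)}&=q^{-j}\big(\mathcal D(\varphi+q^jR^{(j)})-H^{(0)}\big),\\
R^{(j+1)}&=R^{(j)}-H^{(j)*}D^{(j)}-D^{(j)*}H^{(j)}-D^{(j)*}D^{(j)},\\
H^{(j+1)}&=H^{(j)}+D^{(j)} .
\end{align*}
Return $H=H^{(J)}$.
\end{algo}

Products of polynomials are formed by conventional inner products. Only half of the entries of each $R^{(j)}$ are computed, so that $R^{(j)}=R^{(j)*}$ holds exactly.

\begin{theorem}\label{thm:refined}
Let \eqref{eq:poly} be positive with $q^2N^5tu\kappa\leq c_0$. Then Algorithm~{\rm\ref{alg:refined}} runs to completion. Its computed output $H$ is nonsingular for $|z|\leq1$ and satisfies
\[
\|\varphi-H^*H\|_W\leq c\,N(N+t)u\|\varphi\| .
\]
\end{theorem}
\begin{proof}
Let $\|\varphi\|=1$. All iterates in this proof are the computed ones. For a polynomial $K$ and a Laurent polynomial $R$, define the relative norms
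\[
|K|:=\|Kf\|_W, \qquad \langle R\rangle:=\|f^*Rf\|_W .
\]
They satisfy $\langle K^*K'\rangle\leq|K|\,|K'|$ and $\langle F^*K\rangle=|K|$. Since $\sum_j\|F_j\|_F^2=\operatorname{tr}\Phi_0\leq n$, we have $\|F\|_W\leq\sqrt{2N}$. Together with Lemma~\ref{lemma:hankel}, this gives
\begin{equation}\label{eq:norms}
\frac{\|K\|_W}{\sqrt{2N}}\leq|K|\leq2N\sqrt\kappa\,\|K\|_W, \qquad
\frac{\|R\|_W}{2N}\leq\langle R\rangle\leq4N^2\kappa\,\|R\|_W .
\end{equation}
Put $\sigma=1/(100q)$. By \eqref{eq:norms} and the hypothesis, any error of $W$-norm at most $cN^2tu$ has relative norm at most $\sigma^2$. We use this without further comment. We also use that the rounding error in a product $K^*K'$ has $W$-norm at most $cNu\|K\|_W\|K'\|_W$.

\emph{One call to doubling.} Let $\psi=\psi^*$ be a symbol of the form \eqref{eq:poly} with $\langle\psi-\varphi\rangle\leq2\sigma$. Then $(1-2\sigma)\varphi\preceq\psi\preceq(1+2\sigma)\varphi$ on the unit circle, so $\psi$ is positive with condition number at most $2\kappa$. By Lemma~\ref{lemma:near} and uniqueness, its spectral factor is $(I+Y)F$ with $\|Y\|_W\leq2\langle\psi-\varphi\rangle$. By Theorem~\ref{thm:relative}, $\mathcal D(\psi)=(I+\Theta)(I+Y)F$ with $\|\Theta\|_W\leq\sigma^2/4$. Therefore
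\begin{equation}\label{eq:call}
|\mathcal D(\psi)-F|\leq2\langle\psi-\varphi\rangle+\sigma^2, \qquad \langle\mathcal D(\psi)^*\mathcal D(\psi)-\psi\rangle\leq\sigma^2 .
\end{equation}

\emph{Convergence.} We prove by induction that
\begin{equation}\label{eq:induction}
\langle R^{(j)}\rangle\leq\sigma q^{-j}, \qquad |H^{(j)}-F|\leq8\sigma .
\end{equation}
By \eqref{eq:call}, $|H^{(0)}-F|\leq\sigma^2$. The rounding error in $R^{(0)}$ has $W$-norm at most $cN^2u$, so $\langle R^{(0)}\rangle\leq2\sigma^2$. Thus \eqref{eq:induction} holds for $j=0$.

Assume that it holds up to index $j$. The symbol passed to $\mathcal D$ is $\psi=\varphi+q^jR^{(j)}+e$, with $\|e\|_W\leq cNu$. Hence $\langle e\rangle\leq\sigma^2$ and $\langle\psi-\varphi\rangle\leq\sigma+\sigma^2$. Let $U=\mathcal D(\psi)-H^{(0)}$ be the exact difference. Applying \eqref{eq:call} to $\psi$ and to $\varphi$, we get $|U|\leq2\sigma+4\sigma^2$ and
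\[
\big\langle H^{(0)*}U+U^*H^{(0)}+U^*U-q^jR^{(j)}\big\rangle\leq3\sigma^2 .
\]
The computed correction is $D^{(j)}=q^{-j}(U+e')$ with $|e'|\leq\sigma^2$. So $|U|\leq3\sigma$ and $|D^{(j)}|\leq3\sigma q^{-j}$. In the last display, dropping $U^*U$ costs at most $9\sigma^2$. Replacing $H^{(0)}$ by $H^{(j)}$ costs at most $2\cdot9\sigma\cdot3\sigma$, and then replacing $U$ by $U+e'$ costs at most $4\sigma^2$. Thus
\[
\big\langle R^{(j)}-H^{(j)*}D^{(j)}-D^{(j)*}H^{(j)}\big\rangle\leq70\sigma^2q^{-j}.
\]
The term $D^{(j)*}D^{(j)}$ adds at most $9\sigma^2q^{-j}$. By \eqref{eq:norms}, the rounding error in the update of the residual has $W$-norm at most
\begin{equation}\label{eq:update}
cNu\big(\|R^{(j)}\|_W+\|H^{(j)}\|_W\|D^{(j)}\|_W+\|D^{(j)}\|_W^2\big)\leq cN^2uq^{-j},
\end{equation}
and hence relative norm at most $\sigma^2q^{-j}$. It follows that $\langle R^{(j+1)}\rangle\leq80\sigma^2q^{-j}\leq\sigma q^{-j-1}$.

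Each update of $H$ has a rounding error of $W$-norm at most $c\sqrt Nu$. There are at most $t$ updates, so the relative norms of these errors sum to at most $\sigma^2$. Hence $|H^{(j+1)}-F|\leq2\sigma^2+3\sigma\sum_{i\geq0}q^{-i}\leq8\sigma$. This proves \eqref{eq:induction}.

\emph{The true residual.} In exact arithmetic the updates leave $H^{(j)*}H^{(j)}+R^{(j)}$ unchanged, whatever $D^{(j)}$ is. Rounding changes it at step $j$ by at most $cNu+cN^2uq^{-j}$ in $W$-norm, by \eqref{eq:update}. Initially it is within $cN^2u$ of $\varphi$. Since $\|R^{(J)}\|_W\leq2N\sigma q^{-J}\leq Nu$, the stated bound follows. Finally, $Hf-I$ is a power series of $W$-norm less than $1$, so $H$ is nonsingular in the closed unit disc.
\end{proof}

For well-conditioned symbols one can take $q$ large and make few passes. Taking $q=2$ and shifting the symbol removes every assumption on the conditioning.

\begin{theorem}[Backward stability]\label{thm:main}
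There is an absolute constant $C$ with the following property. Let $P(\lambda)$ as in \eqref{eq:poly} be any nonzero nonnegative matrix polynomial, regular or singular, and let $\epsilon$ be a floating point number with
\[
C\,N^5tu\|\varphi\|\leq\epsilon\leq\|\varphi\| .
\]
Apply Algorithm~{\rm\ref{alg:refined}} with $q=2$ to $\varphi+\epsilon I$. Then the following statements hold.
\begin{itemize}
\item[\rm(a)] The algorithm ends after $O(N^3t^2)$ operations. Its output $H$ has grade $m$, is nonsingular for $|z|\leq1$, and satisfies $\|\varphi-H^*H\|\leq2\epsilon$.
\item[\rm(b)] Let $\wh\lambda_1,\ldots,\wh\lambda_N\in\mathbb C\cup\{\infty\}$ be the exact eigenvalues of a regular polynomial $H+\Delta H$ of grade $m$, with $\|\Delta H\|\leq\epsilon'\|H\|$ and $\epsilon'\leq1$. Then the numbers $\wh\lambda_i$ and $1/\overline{\wh\lambda_i}$ form the whole spectrum of a nonnegative polynomial of grade $2m$ whose symbol is within $2\epsilon+9\epsilon'\|\varphi\|$ of $\varphi$.
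\end{itemize}
\end{theorem}
\begin{proof}
Forming $\varphi+\epsilon I$ commits a diagonal error of norm at most $2u\|\varphi\|$. The result is positive, with condition number at most $6\|\varphi\|/\epsilon$. For large $C$, Theorem~\ref{thm:refined} applies, and its error together with the diagonal error is at most $\epsilon$. There are $t+1$ calls to Algorithm~\ref{alg:factor}, each with at most $t$ doubling steps of cost $O(N^3)$. This proves (a). For (b), take the symbol $(H+\Delta H)^*(H+\Delta H)$ and use $\|H\|^2\leq3\|\varphi\|$.
\end{proof}

Part (b) describes the output of any normwise backward stable eigensolver applied to $H$. One may use the QZ algorithm on $H$ itself if $m=1$, and on a Frobenius companion form of $H/\|H\|$ otherwise \cite{DLPV}. This last stage does not have to preserve any structure.

\section{Examples of instability}\label{sec:examples}

We now show that Algorithm~\ref{alg:doubling} alone is not backward stable. The arithmetic in this section is binary, with $t$ digits and rounding to nearest. We let $t\to\infty$ with the size fixed. The constants in $O(\cdot)$, $\asymp$ and $c$ may depend on the size.

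A rounding error in $Q_1$ perturbs only the even-numbered diagonal blocks of $T$. We construct polynomials that are much more sensitive to such a perturbation than to a Toeplitz one, and we force one rounding error to dominate all the others.

\subsection{A family of positive quadratics}

Let $n=p+3$. Name the coordinates $x_0,\ldots,x_p,y,w$, in this order, and the unit vectors $e_0,\ldots,e_p,e_y,e_w$. Let $F(z)=F_0+zF_1$ be the lower triangular pencil whose rows are the linear forms
\begin{equation}\label{eq:family}
\begin{gathered}
(1-\mu z)x_0, \qquad d_ix_i-b_i(z)x_{i-1}\quad(1\leq i\leq p),\\
y-\mu x_0-x_p, \qquad \sqrt M\,(w-zy).
\end{gathered}
\end{equation}
Here $M\asymp t^2$ will be chosen below. We use two sets of parameters. In both, $\beta$ is a power of two.
\begin{itemize}
\item[(I)] $p\geq2$, $\mu=0$, $b_i(z)=z$ and $d_i=1/\beta$ for all $i$, and $\beta^{2p+2}u\asymp t^{-7}$. Put $\gamma=\beta^p$.
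\item[(II)] $p=5$, $\mu=1/2$, $b_i(z)=2-z$ for odd $i$, $b_i(z)=1-2z$ for even $i$, $d_1=1$, $d_2=\cdots=d_5=1/\beta$, and $\beta^8u\asymp t^{-4}$. Put $\gamma=\beta^4$.
\end{itemize}
Let $\varphi=F^*F$, so that $Q=F_0^TF_0+F_1^TF_1$ and $A=B^T=F_0^TF_1$. Then $F$ is the spectral factor of $\varphi$, and $\|\varphi\|\asymp t^2$. Forward substitution in \eqref{eq:family} gives $\omega=O(\gamma)$. Since $\alpha\geq\omega^{-2}$, in both cases
\begin{equation}\label{eq:small}
\kappa=O(t^2\gamma^2), \qquad t^3u\gamma^2\to0, \qquad t^4u\beta^4\to0 .
\end{equation}
In particular $tu\kappa\to0$, so the theorems of Sections~\ref{sec:toeplitz} and~\ref{sec:accuracy} apply.

\begin{lemma}\label{lemma:gadget}
For large $t$, one can choose $M\asymp t^2$ so that $A$ and $Q$ are floating point matrices and the following holds. There is a real number $\xi$ with $|\xi|\asymp t^2u$ such that the output of Algorithm~{\rm\ref{alg:doubling}} satisfies \eqref{eq:Z} with
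\begin{equation}\label{eq:Cexample}
\sum_j\|C_j\|_2=O(|\xi|\gamma), \qquad \sum_j\big\|C_j-\xi\chi_jf_j^Te_we_w^T\big\|_2=o(|\xi|\gamma).
\end{equation}
Here $\chi_j=1$ if $j$ is even and positive, and $\chi_j=0$ otherwise.
\end{lemma}
\begin{proof}
Put $a=(\mu,0,\ldots,0,1)^T\in\mathbb R^{p+1}$. In the partition $(x,y,w)$,
\[
Q=\begin{bmatrix}Q'+aa^T&-a&0\\-a^T&M+1&0\\0&0&M\end{bmatrix}, \qquad
A=\begin{bmatrix}A'&0&0\\0&0&0\\0&-M&0\end{bmatrix}.
\]
The matrices $Q'+aa^T$ and $A'$ do not depend on $M$. Their entries are bounded integer multiples of $\beta^{-2}/4$, so they are floating point numbers. From \eqref{eq:family},
\[
x^TQ'x\geq x_0^2+\cdots+x_{p-1}^2+(x_p/\beta-b_p(0)x_{p-1})^2 .
\]
Hence $Q'\succeq c\beta^{-2}I$ and $Q'+aa^T\succeq cI$. The number
\[
\rho:=1-a^T(Q'+aa^T)^{-1}a=(1+a^TQ'^{-1}a)^{-1}
\]
thus satisfies $c\beta^{-2}\leq\rho\leq1$. The exact $(w,w)$ entry of $Q_1$ is
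\[
v(M)=M-\frac{M^2}{M+\rho}, \qquad\mbox{and}\qquad v'(M)=\frac{\rho^2}{(M+\rho)^2}.
\]

Let $M_0\asymp t^2$ be a power of two. The floating point numbers in $[M_0,2M_0]$ are the multiples of $s=2uM_0$. As $M$ runs through those in $[\frac54M_0,\frac74M_0]$, the value $v(M)$ increases in steps of at most $s/4$. Its total increase is at least $c\beta^{-4}/M_0$, which exceeds $s$ by \eqref{eq:small}. So we can choose such an $M$ with
\begin{equation}\label{eq:offgrid}
\operatorname{dist}(v(M),s\mathbb Z)\geq s/4 .
\end{equation}
Then $M+1$ is also a floating point number.

We follow the elimination in $\mathcal M_0$. The pivots $x_0,\ldots,x_p$ are at least $c$, and the entries in their rows and columns are $O(1)$. They cause absolute errors $O(u)$, except in the next pivot, which becomes $(M+\rho)(1+O(u))$. The entries $\pm M$ are unchanged, since only zeros are subtracted from them.

Next, the pivot $y$ makes updates of size $O(1)$ with errors $O(u)$, with one exception. The $(w,w)$ entry of $\wh S_0'$ becomes $-M^2(M+\rho)^{-1}(1+O(u))$. Its modulus lies in $[M_0,2M_0]$, so it is a multiple of $s$. Last, the pivot $w$ only sets the $(y,y)$ entry of $\wh S_0$ to $-M$, without error.

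Consequently, the $(y,y)$ entries of $\wh Q_1$ and $\wh X_1$ equal $1$ exactly. The $(w,w)$ entry of $\wh Q_1$ is a multiple of $s$, which we write as $v(M)+\xi$. We have $\xi=O(Mu)$, and $|\xi|\geq s/4$ by \eqref{eq:offgrid}. Thus $|\xi|\asymp t^2u$ and
\[
\wh Q_1=Q_1+\xi e_we_w^T+O(u), \qquad \wh A_1=A_1+O(u), \qquad \wh X_1=X_1+O(u).
\]

All entries of these three matrices are $O(1)$, apart from the entry $M$ of $\wh X_1$ in position $(w,w)$. That entry never changes, because column $w$ of every $\wh A_k$ is zero. The quadratic with coefficients $\wh A_1,\wh Q_1,\wh A_1^T$ has a symbol of norm $O(1)$. By Lemma~\ref{lemma:sector} and \eqref{eq:small}, this symbol is at least $(\alpha-O(t^2u))I\succeq\frac\alpha2I$. Apply Lemma~\ref{lemma:steps} to this quadratic. The different leading block $\wh X_1$ does not matter, since it enters only sums, with errors $O(u)$. All later steps therefore amount to a perturbation of norm $O(tu)$, and stopping adds $O(Mu^2)$.

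It follows that $\wh X$ is the Schur complement on block $0$ of $T+E$, where
\[
E=\xi\bigoplus_{j\geq0}\chi_je_we_w^T+E', \qquad \tn{E'}=O(tu)=o(|\xi|).
\]
Proposition~\ref{prop:series} applies with $\delta=O(|\xi|)$ and $\theta=O(|\xi|\gamma^2)=o(1)$, and gives \eqref{eq:Cexample}.
\end{proof}

\subsection{Large backward errors}

We can now prove result (i) of the introduction.

\begin{theorem}[Instability]\label{thm:unstable}
For all sufficiently large $t$ there are real positive quadratics with floating point coefficients, and with $tu\kappa\to0$ as $t\to\infty$, on which Algorithm~{\rm\ref{alg:doubling}} terminates and behaves as follows.
\begin{itemize}
\item[\rm(a)] For each fixed $n\geq5$, there is one of size $n$ with $\eta(\wh X)\geq c_nt^{-7}u^{2/(n-2)}$. The threshold for $t$ depends on $n$.
\item[\rm(b)] There is one of size $8$ for which $2$ is a simple eigenvalue with $\mathrm{cond}(2)=O(t^2)$, while the eigenvalue $\wh\lambda$ of $\wh X+\lambda A$ nearest to $2$ satisfies
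\[
|\wh\lambda-2|\asymp\sqrt u \qquad\mbox{and}\qquad \eta(\wh\lambda)\geq c\,t^{-2}\sqrt u .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take the parameters (I) with $p=n-3$. Put $D=\wh X-X=F_0^TZ$ and
\[
\vartheta=|\xi|\beta^{2p}\asymp t^{-5}\beta^{-2}.
\]
Then $\|D\|_2\leq\|F_0\|_2^2\|Zf_0\|_2=O(t^2\vartheta)$. We have $F_0e_0=e_0$, $Ge_0=\beta e_1$ and $F_0Ge_0=e_1$. So $f_je_0=G^je_0$ and $f_je_1=G^{j+1}e_0$, and these vectors are $O(\gamma)$. The number $e_w^TG^je_0$ equals $\beta^p$ for $j=p+1$ and is zero otherwise. By \eqref{eq:Cexample},
\[
e_0^TDe_0=\xi\beta^{2p}\chi_{p+1}+o(\vartheta), \qquad (Ge_0)^TD(Ge_0)=\xi\beta^{2p}\chi_p+o(\vartheta).
\]
Exactly one of $\chi_p$ and $\chi_{p+1}$ is $1$. Hence the unit vector $v$ in the direction of $(e_0,Ge_0)$ satisfies
\begin{equation}\label{eq:compression}
\big|v^T\big((-D)\oplus D\big)v\big|\geq c\,\vartheta\beta^{-2}.
\end{equation}

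Consider the matrix
\[
\mathcal K=\begin{bmatrix}Q-X&B\\A&X\end{bmatrix}=\begin{bmatrix}F_1&F_0\end{bmatrix}^T\begin{bmatrix}F_1&F_0\end{bmatrix},
\]
whose kernel contains $v$. Among the columns of $[F_1\ F_0]$ are $e_0$, $-e_1,\ldots,-e_p$, $e_y$ and $\sqrt Me_w$. So $\mathcal K$ has rank $n$, and its nonzero eigenvalues are at least $1$.

Suppose that changes of norm at most $\epsilon\|\varphi\|$ in $A$, $B$, $Q$ and $\wh X$ make \eqref{eq:nme} hold. Then $\mathcal K+\Delta$ has rank $n$, where $\Delta=((-D)\oplus D)+\Delta'$ and $\|\Delta'\|_2\leq3\epsilon\|\varphi\|$. We may assume $\|\Delta\|_2\leq1/2$, since otherwise $\epsilon\geq ct^{-2}$. Partition $\mathcal K+\Delta$ according to the range and the kernel of $\mathcal K$. The block on the range is invertible, with inverse of norm at most $2$, and its Schur complement must vanish. Thus $|v^T\Delta v|\leq2\|\Delta\|_2^2$. With \eqref{eq:compression}, this gives
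\[
c\,\vartheta\beta^{-2}\leq\|\Delta'\|_2+4\|\Delta'\|_2^2+4\|D\|_2^2 .
\]
The last term is $O(t^4\vartheta^2)=o(\vartheta\beta^{-2})$. Therefore
\begin{equation}\label{eq:etaX}
\eta(\wh X)\geq c\,t^{-2}\vartheta\beta^{-2}\asymp u\beta^{2p-2}\asymp t^{-7}\beta^{-4},
\end{equation}
and (a) follows from $\beta^{2p+2}\leq1/u$.

(b) Take the parameters (II). The vector $r=e_0+\frac12e_y+e_w$ satisfies $F(2)r=0$, that is, $Gr=r/2$. Forward substitution shows that
\[
f(z)=\frac{re_0^T}{1-z/2}+h(z),
\]
where $h$ is a polynomial of bounded degree with coefficients $O(\gamma)$. It also gives
\[
g(z):=e_w^Tf(z)e_0=\frac{z\big(\frac12+\beta^4(2-z)^3(1-2z)^2\big)}{1-z/2}.
\]
Note that $g(0)=0$, $g(\frac12)=O(1)$ and $|g(-\frac12)|\asymp\gamma$. Since $Zr=\sum_j2^{-j}C_jr$, \eqref{eq:Cexample} yields $\|Zr\|_2=O(|\xi|\gamma)$ and
\[
\zeta:=e_0^TZr=\frac\xi2\Big(g(\tfrac12)+g(-\tfrac12)\Big)+o(|\xi|\gamma), \qquad\mbox{so}\qquad |\zeta|\asymp|\xi|\gamma\asymp\sqrt u .
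\]

From $G^jf_i=f_{i+j}$ we get $G^jh_i=h_{i+j}$. Hence
\[
V(z):=I+Zh(z)=I+O(|\xi|\gamma^2)=I+o(1)
\]
uniformly for $|z|\leq3$. Now $\det(F+Z)=\det F\cdot\det(I+Zf)$, and $\det F$ is a constant multiple of $1-z/2$. By the determinant formula for a rank-one update, the eigenvalues of $\wh X+zA$ in $|z|\leq3$ are the zeros of
\[
1-z/2+e_0^TV(z)^{-1}Zr=1-z/2+\zeta(1+o(1)).
\]
By Rouch\'e's theorem there is exactly one, $\wh\lambda$, and $\wh\lambda-2=2\zeta(1+o(1))$.

It remains to examine
\begin{equation}\label{eq:Pinv}
P(z)^{-1}=z^{-1}\sum_j\big(f(z)e_j\big)\big(f(1/z)e_j\big)^T,
\end{equation}
where $j$ runs over all the coordinates. The eigenvalue $2$ is simple, since $\det P(z)=z^n\det F(z)\det F(1/z)$. The residue of \eqref{eq:Pinv} at $2$ is $-r(f(\frac12)e_0)^T$, which is $O(1)$ because $d_1=1$ and $b_2(\frac12)=0$. In terms of right and left eigenvectors, the norm of this residue is $\|x\|_2\|y\|_2/|y^*P'(2)x|$. So $\mathrm{cond}(2)=O(t^2)$.

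At $z=\wh\lambda$ the factors $b_i$ with odd $i$ are $O(\sqrt u)$, and at $z=1/\wh\lambda$ so are those with even $i$. At either point, a product of two consecutive quotients $b_i/d_i$ is $O(\beta^2\sqrt u)=o(1)$. So every product of consecutive quotients is $O(\beta)$, and it is $O(1)$ if it starts with $i=1$. It follows that
\[
\|f(\wh\lambda)e_0\|_2=O(u^{-1/2}), \qquad \|f(1/\wh\lambda)e_0\|_2=O(1),
\]
and that all other columns of $f(\wh\lambda)$ and $f(1/\wh\lambda)$ are $O(\beta^2)$. By \eqref{eq:Pinv},
\[
\|P(\wh\lambda)^{-1}\|_2=O(u^{-1/2}+\beta^4)=O(u^{-1/2}).
\]
Since $\|\varphi\|\asymp t^2$, we conclude that $\eta(\wh\lambda)\geq ct^{-2}\sqrt u$.
\end{proof}

\begin{remark}\rm
By \eqref{eq:small} and \eqref{eq:etaX}, the two examples satisfy, respectively,
\[
\eta(\wh X)\geq c\,t^{-2}u\,\kappa^{1-1/(n-3)} \qquad\mbox{and}\qquad \eta(\wh\lambda)\geq c\,t^{-1}u\sqrt\kappa,
\]
and $\kappa$ grows like a power of $1/u$. So the exponent of $\kappa$ in Theorem~\ref{thm:eigenpairs} is sharp, and that in Theorem~\ref{thm:forward}(a) cannot be replaced by a smaller one valid for all $n$. The proof also shows that the failure persists if every step after the first is performed exactly. It is therefore not caused by inaccurate solves with the matrices $Q_k$ at the later steps. The examples are asymptotic, and we make no claim about the size of their errors at $t=53$.
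\end{remark}

\section{Conclusions}

The conditioning of an $\ell$-ification controls the accuracy of the computed eigenvalues when the low-degree solver is backward stable. We have shown that the doubling algorithm lacks this property. Even for a positive quadratic it can lose half of the digits of a well-conditioned eigenvalue. Its rounding errors amount to a small perturbation of an infinite Toeplitz matrix, but the perturbation need not be Toeplitz. For positive quadratics that are not numerically singular, this is still enough to give forward stability for the matrix equation and a small relative error in the spectral factor.

That relative accuracy leads to a refined doubling algorithm which is backward stable, in working precision and with the structure preserved, for all nonnegative matrix polynomials of even degree. We have not tried to optimize the factor $N^5t$ in its error bound. Whether a similar guarantee in working precision holds for sectorial polynomials, or for all palindromic polynomials, remains open.

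\end{document}
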